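# Explicit stability of the turnpike property for autonomous variational problems, and a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For autonomous variational problems in $R^n$, Zaslavski showed by compactness that a turnpike property of exact solutions passes to approximate solutions of nearby problems. We derive this conclusion from a qualitative hypothesis on bounded entire minimizers, and we allow nonconvex, time-dependent Borel perturbations. Our main result is a quantitative version in separable Hilbert spaces. It concerns coercive integrands which, on bounded sets, are uniformly convex and $C^{1,1}$ in the velocity and $C^{1,\omega}$ in the state, where $\int_0^1(s\omega(s))^{-1/2}ds=\infty$. The admissible errors are given explicitly by the turnpike data of exact solutions, with a constant independent of the dimension. Over this class, the dependence on the entry time is optimal up to the constant, already in $R^3$. If the integral converges, no such estimate exists in $R^3$, and in $\ell^2$ the passage from exact to approximate solutions can fail altogether.

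**Keywords:** approximate solution, Hilbert space, integrand, Osgood condition, turnpike property.

## 1. Introduction

Solutions of variational problems on long intervals often spend nearly all their time close to a set which depends only on the integrand. This set is called a turnpike. For the origins of the notion in economics and its role in optimal control, see Zaslavski (2005) and Trélat and Zuazua (2025).

We consider the problems
$$\int_0^T f(v(t),v'(t))\,dt\to\min,\qquad v(0)=x,\quad v(T)=y, \tag{P}$$
in a real separable Hilbert space $X$ with norm $|\cdot|$. A *curve* is an absolutely continuous function with values in $X$. Suppose that the exact solutions of (P) follow a turnpike. We ask how accurately the problem must be solved, and how accurately $f$ must be known, for this behavior to persist.

Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ tending to infinity. All integrands below satisfy
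$$f(x,u)\ge\max\{\psi(|x|),\psi(|u|)|u|\}-a. \tag{1}$$

For a Borel integrand $g(t,x,u)$ satisfying (1) for each $t$, put
$$I^g(s,t,v)=\int_s^tg(\tau,v(\tau),v'(\tau))\,d\tau.$$
Let $U^g(s,t,x,y)$ be the infimum of this action over curves from $x$ to $y$. A curve is *$(g,\delta)$-optimal* on $[s,t]$ if
$$I^g(s,t,v)\le U^g(s,t,v(s),v(t))+\delta<\infty .$$
This property passes to subintervals. A *minimizer* is a curve which is $(f,0)$-optimal on all compact subintervals of its domain.

We write $d(x,D)$ for the distance from a point to a set and $\operatorname{dist}$ for the Hausdorff distance. Let $D\subset X$ be nonempty and bounded, and let $l_0>l>0$ and $r\in(0,1]$. A curve $v:[0,T]\to X$ *follows $D$ with parameters* $(\epsilon,l,l_0,r)$ if
$$\operatorname{dist}(D,v([\tau,\tau+l]))\le\epsilon \tag{2}$$
in each of the following cases:

- $\tau\in[l_0,T-l_0]$;
- $\tau\in[0,T-l_0]$ and $d(v(0),D)\le r$;
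- $\tau\in[l_0,T-l]$ and $d(v(T),D)\le r$.

We call $(l,l_0,r)$ *turnpike data for* $(\epsilon,K)$ if every minimizer on $[0,T]$, $T\ge2l_0$, with $|v(0)|,|v(T)|\le K$ follows $D$ with these parameters. The number $l_0$ is the entry time.

The integrand has the *turnpike property* (TP) with turnpike $D$ if such data exist for all $\epsilon,K>0$. It has the *strong turnpike property* (STP) if the data can be chosen to serve all $(f,\delta)$-optimal curves, for some $\delta=\delta(\epsilon,K)>0$. For compact $D\subset R^n$ these are the definitions of Zaslavski (2008).

For $X=R^n$, Zaslavski's space $\mathcal A$ consists of the continuous $f$ which satisfy (1), are convex in $u$, and have the following property. Given $M,\epsilon>0$, there are $M',\delta>0$ such that
$$|f(x_1,u_1)-f(x_2,u_2)|\le\epsilon\max_i f(x_i,u_i)$$
whenever $|x_i|\le M$, $|u_i|\ge M'$ and $|x_1-x_2|,|u_1-u_2|\le\delta$. A basic neighborhood of $f$, indexed by $N,\eta>0$, consists of the $g\in\mathcal A$ such that $|f-g|\le\eta$ for $|x|,|u|\le N$, and $(1+|f|)/(1+|g|)\in[(1+\eta)^{-1},1+\eta]$ for $|x|\le N$.

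Our starting point is the following result.

**THEOREM 1** (Zaslavski, 2008, Theorems 4–6). *Let $f\in\mathcal A$ have (TP) with a compact turnpike $D$. Then $f$ has (STP). Moreover, given $\epsilon,K>0$, the same data and the same $\delta$ serve all integrands in a neighborhood of $f$ in $\mathcal A$.*

The proof rests on compactness and gives no estimate of $\delta$ or of the neighborhood.

We use larger classes of perturbations. Let $\mathcal N(N,\eta)$ be the set of Borel functions $g:R\times X\times X\to R$ which satisfy (1) for each $t$ and
$$|g(t,x,u)-f(x,u)|\le\eta(1+|f(x,u)|)\quad\text{whenever }|x|\le N. \tag{3}$$
If $f\in\mathcal A$ and $\psi(N)N\ge a$, this set contains the basic neighborhood indexed by $N,\eta$, because both integrands are nonnegative for $|u|\ge N$.

The next two theorems establish the following assertion. It requires optimality only on windows of fixed length, keeps $l$ unchanged, and increases the entry time only by $1$.

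**(S)** *Let $g\in\mathcal N(N,\eta)$ and $T\ge2l_0+2$. Let $v:[0,T]\to X$ be a curve with $\sup|v|\le K$ which is $(g,\delta)$-optimal on each subinterval of length $2l_0+2$. Then $v$ follows $D$ with parameters $(2\epsilon,l,l_0+1,r/2)$.*

**THEOREM 2.** *Let $f\in\mathcal A$ and let $D\subset R^n$ be nonempty and compact. Assume that the range of every bounded minimizer defined on $R$ has closure $D$. Then $f$ has (TP) with turnpike $D$. Moreover, for each $K>0$ there is $N$ such that, for each $\epsilon\in(0,1]$ and any turnpike data $(l,l_0,r)$ for $(\epsilon,K+1)$, assertion (S) holds with some $\delta,\eta>0$.*

The hypothesis of Theorem 2 is an immediate consequence of (TP). It involves no uniformity and no condition near the endpoints.

We turn to the main result. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Put
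$$\kappa(s)=\sqrt{s\,\omega(s)},\qquad \Theta(\gamma)=\int_\gamma^1\frac{ds}{\kappa(s)},\quad 0\le\gamma\le1. \tag{4}$$
For $k=(y,q)\in X\times X$ set $G(k)=\kappa(|y|)^2+|q|^2$.

Let $\mathcal B_\omega$ be the class of Fréchet differentiable $f:X\times X\to R$ satisfying (1) such that, for each $R>0$, the following hold with some constant $B_R$ when all states and velocities have norm at most $R$:

B(i) $\ |f(\xi)|\le B_R$ and $|f(\xi')-f(\xi)-df(\xi)(\xi'-\xi)|\le B_R\,G(\xi'-\xi)$;

B(ii) $\ \langle f_u(x,u')-f_u(x,u),u'-u\rangle\ge B_R^{-1}|u'-u|^2$.

The *structure* of $f$ consists of $a,\psi,\omega$ and the constants $B_R$. For $\omega(s)=s$ the class contains all $C^2$ integrands on $R^n\times R^n$ which satisfy (1) and have positive definite $f_{uu}$.

**THEOREM 3.** *Let $f\in\mathcal B_\omega$ and $\Theta(0)=\infty$. For each $K>0$ there are $N,C$, depending only on $K$ and the structure of $f$, with the following property. Let $D$ be nonempty and bounded, let $\epsilon\in(0,1]$, and let $(l,l_0,r)$ be turnpike data for $(\epsilon,K+1)$. Then (S) holds for all $\delta,\eta\ge0$ such that $0<\delta+\eta\le1$ and*
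$$\Theta(\delta+\eta)\ge C\bigl(1+l_0+\Theta(\epsilon)+\Theta(r)\bigr). \tag{5}$$

Neither compactness of $D$ nor solvability of (P) is assumed. For $\omega(s)=s$, condition (5) reads
$$\delta+\eta\le(\epsilon r)^Ce^{-C(1+l_0)}.$$

**COROLLARY 1.** *Let $f,D$ be as in Theorem 2, or let $f\in\mathcal B_\omega$ have (TP) with turnpike $D$, where $\Theta(0)=\infty$. Then $f$ has (STP). Given $\epsilon,K>0$, the same data and the same $\delta$ serve all $g$ in some $\mathcal N(N,\eta)$ with $\eta>0$.*

In particular, Corollary 1 contains Theorem 1. The proof of Theorem 3 also transfers rates of convergence.

**COROLLARY 2.** *Let $f\in\mathcal B_\omega$ with $\omega(s)=s$, let $K>0$, and let $D$ be nonempty and bounded. Denote by $\varrho(\tau)$ the supremum of $d(w(0),D)$ over minimizers $w$ on $[-\tau,\tau]$ with $\sup|w|\le K+1$. There are $N,c>0$, depending only on $K$ and the structure, with the following property. If $g\in\mathcal N(N,\eta)$, the curve $v$ is $(g,\delta)$-optimal on $[0,T]$, $\sup|v|\le K$, and $0<\gamma:=\delta+\eta\le e^{-2/c}$, then*
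$$d(v(t),D)\le\varrho\bigl(\min\{t-1,\;T-t-1,\;c\log(1/\gamma)\}\bigr)+\gamma^c,\qquad t\in[2,T-2].$$

Thus, in this class, an exponential turnpike for exact solutions is automatically Hölder stable.

The last two theorems show that Theorem 3 is sharp. In them $\psi(t)=t/4$ and $a$ is sufficiently large.

**THEOREM 4.** *Let $\omega$ be any modulus and $X=R^3$. There are a circle $D$, a constant $C_0\ge1$, and integrands $f_\beta\in\mathcal A\cap\mathcal B_\omega$, $\beta\in(0,1]$, with a common structure, such that:*

*(i) For all $\epsilon,K>0$ there are $C,r>0$, independent of $\beta$, such that $f_\beta$ has turnpike data $(l,l_0,r)$ for $(\epsilon,K)$ with $l_0=C(1+\Theta(\beta))$.*

*(ii) There is a curve $v_\beta:R\to R^3$ with $|v_\beta|\le3$ and $d(v_\beta,D)\equiv2$ which is $(f_\beta,4\beta T)$-optimal on every interval of length $T$. It is a minimizer for an integrand $g_\beta\in\mathcal A$ satisfying $|g_\beta-f_\beta|\le C_0\beta(1+|f_\beta|)$.*

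Take $\epsilon=1/2$ and $K=3$ in (S). By (ii), assertion (S) fails for $f_\beta$ when $\eta=C_0\beta$, and also when $\delta=8\beta(l_0+1)$. For small $\beta$ we have
$$\Theta(C_0\beta)\ge l_0/C-1-\log C_0.$$
Hence, if $\Theta(0)=\infty$, the term $l_0$ in (5) cannot be replaced by any function which is $o(l_0)$. This is optimality over the class; we do not claim it for each individual integrand. If $\Theta(0)<\infty$, then $l_0$ stays bounded. In that case no positive $\delta$ or $\eta$ can be determined from $\epsilon,K,l_0,r$ and the structure.

**THEOREM 5.** *Let $\Theta(0)<\infty$ and $X=\ell^2$. There are $f\in\mathcal B_\omega$ and a circle $D$ such that $f$ has (TP), but not (STP), with turnpike $D$.*

Consequently, on $\ell^2$, (TP) implies (STP) throughout $\mathcal B_\omega$ if and only if
$$\int_0^1(s\omega(s))^{-1/2}ds=\infty.$$
This fails for every Hölder modulus $s^\alpha$ with $\alpha<1$. If $\omega(s)$ is comparable to $s\log^p(1/s)$ near zero, it holds exactly for $p\le2$.

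Theorem 1 is the closest earlier result known to us. For smooth integrands, Zaslavski (1999) derived (STP) from an asymptotic turnpike property, and Zaslavski (2019) gives qualitative turnpike criteria in infinite dimension. Exponential estimates near steady or periodic turnpikes are proved under hyperbolicity-type assumptions by Trélat and Zuazua (2015) and Trélat, Zhang and Zuazua (2018). Grüne, Kellett and Weller (2017) transfer turnpike rates between finite and infinite horizons. Sorrentino, Zhang and Zhu (2026) study the regularity of Mather measures under perturbations. Theorem 3 makes no assumption on the shape of $D$ or on the dynamics in it.

Several ideas in the proofs are borrowed. Approximating an almost optimal curve by an exact minimizer is the idea of Lemma 1 of Zaslavski (2008), and our Proposition 2 is a quantitative form of that lemma. In infinite dimension the minimizer must also be constructed; for earlier existence results see Ekeland (1978) and Gomes and Nurbekyan (2015). Lemma 4 uses a classical change of time (see Cellina, 2004). Lemma 5 is related to the crossing lemma of Mather (1991). Section 3 uses a standard recurrence construction (see Furstenberg, 1981). The examples build on the Lagrangians which Mañé (1992) associated with vector fields.

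## 2. Auxiliary results

The following facts are due to Zaslavski (1996, 1998). They are collected in Sections 1 and 2 of Zaslavski (2008).

**PROPOSITION 1.** *Let $f\in\mathcal A$.*

*(a) The function $U^f(0,T,x,y)$ is continuous for $T>0$ and $x,y\in R^n$.*

*(b) A sequence of curves on a compact interval with action at most $M$ has a subsequence converging uniformly to a curve with action at most $M$.*

*(c) There are $\mu\in R$ and a continuous function $\pi^f:R^n\to R$ such that*
$$\Gamma(s,t,v):=I^f(s,t,v)-\mu(t-s)-\pi^f(v(s))+\pi^f(v(t))\ge0$$
*for every curve. There is a bounded curve $v$ on $[0,\infty)$ with $\sup_T\Gamma(0,T,v)<\infty$.*

By (a) and (b), a uniformly bounded sequence of $(f,\delta_k)$-optimal curves with $\delta_k\to0$ has a subsequence converging locally uniformly to a minimizer. The actions on compact intervals converge as well. We call this the *compactness principle*. It is used only in Section 3.

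In the rest of this section, $f$ belongs to $\mathcal A$ or to $\mathcal B_\omega$. In the second case the constants depend on $f$ only through its structure.

**LEMMA 1.** *For each $K>0$ there is $K'\ge K$ with the following property. If $g\in\mathcal N(K',1)$ and $v$ is $(g,1)$-optimal on an interval of length at least $1$, with endpoint values of norm at most $K$, then $\sup|v|\le K'$.*

*Proof.* Put $b(R)=\sup\{1+2|f(x,u)|:|x|\le R,\ |u|\le2R\}$. Fix $R\ge K$ with $\psi(R)-a\ge b(0)+1$, and let $g\in\mathcal N(R,1)$. Moving from $x$ to $0$ in time $1/2$, waiting, and moving to $y$ in time $1/2$ gives
$$U^g(s,t,x,y)\le b(R)+b(0)(t-s)\qquad(|x|,|y|\le R,\ t-s\ge1). \tag{6}$$
By (1) and (6), each component of $\{|v|>R\}$ has length at most $b(R)+1$. So every time lies in an interval $[s,t]$ with $1\le t-s\le2b(R)+3$ and $|v(s)|,|v(t)|\le R$. The action on this interval is bounded by (6). Since $|u|\le R+g+a$, the integral $\int_s^t|v'|$ is bounded too. ∎

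**LEMMA 2.** *For each $K>0$ there are $N$ and $C_1\ge1$ with the following property. Let $g\in\mathcal N(N,\eta)$ with $\eta\le1/2$. Let $v$ be $(g,\delta)$-optimal on an interval of length $L\ge1$, with $\sup|v|\le K$. Then $v$ is $(f,C_1L(\delta+\eta))$-optimal.*

*Proof.* Take $N=K'$ and put $F=f+a\ge0$. Then $|g-f|\le\eta(F+a+1)$ for $|x|\le N$. By Lemma 1, every $(f,1)$-optimal curve $w$ with the endpoints of $v$ satisfies $\sup|w|\le N$. Hence
$$(1-\eta)I^F(v)\le(1+\eta)I^F(w)+2\eta(a+1)L+\delta .$$
Take the infimum over $w$. By (6), this infimum of $I^F(w)$ is at most a constant times $L$. The assertion follows. ∎

Let $t-s\ge2$. A curve $v$ on $[s,t]$ is *$\epsilon$-shadowed* if there are $\sigma\in[0,1/2]$ and a minimizer $w$ on $[s+\sigma,t-\sigma]$ such that $|v(\tau)-w(\tau')|\le\epsilon$ whenever both values are defined and $|\tau-\tau'|\le\sigma$.

**LEMMA 3.** *Let $(l,l_0,r)$ be turnpike data for $(\epsilon,K+1)$, where $\epsilon\le1$. Put $l_1=l_0+1$. Let $v$ be a curve on $[0,T]$, $T\ge2l_1$, with $\sup|v|\le K$. If $v$ is $(\epsilon r/2)$-shadowed on every subinterval of length $2l_1$, then it follows $D$ with parameters $(2\epsilon,l,l_1,r/2)$.*

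*Proof.* Each shadowing minimizer $w$ is bounded by $K+1$ and is defined on an interval of length at least $2l_0$. It suffices to find $\tau'$ with $|\tau'-\tau|\le\sigma$ at which $w$ satisfies (2).

If $\tau\in[l_1,T-l_1]$, shadow $v$ on $[\tau-l_1,\tau+l_1]$ and take $\tau'=\tau$.

If $\tau\in[0,l_1]$ and $d(v(0),D)\le r/2$, shadow $v$ on $[0,2l_1]$. Then $d(w(\sigma),D)\le r$, and we take $\tau'=\max\{\tau,\sigma\}$.

If $\tau\in[T-l_1,T-l]$ and $d(v(T),D)\le r/2$, shadow $v$ on $[T-2l_1,T]$. Then $d(w(T-\sigma),D)\le r$, and we take $\tau'=\min\{\tau,T-\sigma-l\}$. ∎

## 3. Proof of Theorem 2

Let $\mathcal M$ be the set of bounded minimizers on $R$, with the topology of locally uniform convergence. Its elements take values in $D$, so $\mathcal M$ is compact. It is invariant under time shifts.

A curve with $\Gamma\le\delta$ is $(f,\delta)$-optimal. Apply the compactness principle to the shifts of the curve in Proposition 1(c). We find that the closed invariant subset of $\mathcal M$ on which $\Gamma\equiv0$ is nonempty. Let $\mathcal M_0$ be a minimal nonempty closed invariant subset of it.

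Each $u\in\mathcal M_0$ is recurrent: $u(\cdot+P)\to u$ along some sequence $P\to\infty$. The set $\{u(0):u\in\mathcal M_0\}$ is compact and contains the range of each such $u$. It therefore equals $D$.

*Step 1. Every bounded minimizer $v$ on $[0,\infty)$ with $v(0)\in D$ extends to an element of $\mathcal M$.*

Choose $u\in\mathcal M_0$ with $u(0)=v(0)$, and extend $v$ by $u$ to negative times. Suppose that the extension is not a minimizer on some $[-S,S]$. Then there are $\Delta>0$ and a curve $\tilde v$ on $[-S,\infty)$ such that $\tilde v(-S)=u(-S)$, $\tilde v=v$ on $[S,\infty)$, and
$$\Gamma(-S,t,\tilde v)=\Gamma(0,t,v)-\Delta,\qquad t\ge S.$$

Fix a ball containing the ranges of $u$ and $v$. The function $U^f(0,1,x,y)-\pi^f(x)+\pi^f(y)$ is uniformly continuous for $x,y$ in this ball. Choose $\alpha>0$ so that it changes by at most $\Delta/3$ when one argument moves by at most $\alpha$.

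By recurrence, choose successively $P_j\ge S+1$ such that
$$|u(s+P_j)-u(s)|\le2^{-j}\alpha\quad\text{for }|s|\le S+P_1+\dots+P_{j-1}.$$
Put $t_j=S+P_1+\dots+P_j$. Since $v$ is bounded, there are $1\le i<j$ with $|v(t_i)-v(t_j)|\le\alpha$. For $P=t_j-t_i$, telescoping gives $|u(P-S)-u(-S)|\le\alpha$.

Follow $u$ on $[0,P-S]$ and $\tilde v(\cdot-P)$ on $[P-S,t_j]$. The last unit-length piece of each part is a minimizer. Replace these two pieces by minimizers with the same initial points, ending at $u(-S)$ and $v(t_j)$ respectively. We obtain a curve on $[0,t_j]$ from $v(0)$ to $v(t_j)$ whose value of $\Gamma$ is at most
$$\Gamma(0,t_i,v)-\Delta+2\Delta/3<\Gamma(0,t_j,v).$$
This contradicts the minimality of $v$.

Applying Step 1 to $f(x,-u)$ gives the same conclusion for the half-line $(-\infty,0]$.

*Step 2. Property (TP) holds.*

Fix $\epsilon,K>0$. The sets $\{w\in\mathcal M:\operatorname{dist}(D,w([-m,m]))<\epsilon\}$ are open, increase with $m$, and cover $\mathcal M$. By compactness and shift invariance there is $l>0$ such that
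$$\operatorname{dist}(D,w([\tau,\tau+l]))<\epsilon\qquad(w\in\mathcal M,\ \tau\in R). \tag{7}$$

Suppose that $(l,k,1/k)$ fails to be turnpike data for every large integer $k$. Let $v_k$ on $[0,T_k]$ and $\tau_k$ witness the failure. By Lemma 1 the $v_k$ are uniformly bounded. After passing to a subsequence, one of three cases occurs.

If $\tau_k\to\infty$ and $T_k-\tau_k\to\infty$, a limit of $v_k(\tau_k+\cdot)$ contradicts (7). If $\tau_k$ is bounded, then $d(v_k(0),D)\to0$. A limit of $v_k$ extends to an element of $\mathcal M$ by Step 1, and again contradicts (7). The case of bounded $T_k-\tau_k$ is symmetric.

*Step 3. Assertion (S) holds.*

By the compactness principle there is $\gamma>0$ such that every $(f,\gamma)$-optimal curve bounded by $K$ on an interval of length $2l_0+2$ is $(\epsilon r/2)$-shadowed, with $\sigma=0$. Lemmas 2 and 3 give (S) for all sufficiently small $\delta,\eta$. ∎

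## 4. Auxiliary results for Theorem 3

In Sections 4 and 5, $f\in\mathcal B_\omega$. Constants depend only on the structure and on the indicated bound $K$ or $R$. The letter $C$ may change its value from line to line. By B(i), $df$ is bounded on bounded sets. By B(ii), $f$ is convex in $u$.

The function $\kappa$ is concave and increasing. Hence $s/\kappa(s)$ is nondecreasing, and it is at most $1$ on $(0,1]$. It follows that $t\mapsto\Theta(e^{-t})$ is concave, vanishes at $0$, and has slope at most $1$. For $\alpha,\gamma\in(0,1]$ and $p\ge1$ we obtain
$$\Theta(\alpha\gamma)\le\Theta(\alpha)+\Theta(\gamma),\qquad\Theta(\gamma^p)\le p\,\Theta(\gamma),\qquad\Theta(\gamma)\le\log(1/\gamma). \tag{8}$$

We call a curve *$R$-bounded* if $|v|\le R$ and $|v'|\le R$ almost everywhere.

**LEMMA 4.** *For each $K>0$ there is $R\ge1$ with the following property. Let $v$ be $(f,\gamma)$-optimal, $\gamma\le1$, on an interval of length at least $1$, with endpoint values of norm at most $K$. Then there is an $R$-bounded curve $\tilde v$ with the same endpoints such that $I^f(\tilde v)\le I^f(v)$ and $\sup|\tilde v-v|\le R\gamma$.*

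*Proof.* By Lemma 1, $|v|\le K'$. Subdivide the domain into intervals $[s,t]$ with lengths in $[1,2]$, and treat each separately. On each of them the action is bounded, so $\int|v'|\le A$ for a constant $A\ge1$. The set $E=\{|v'|\le2A\}$ has measure at least $1/2$.

For $R\ge\max\{4A,K'\}$ put $m=\int(|v'|/R-1)_+\le1/4$. Define $\lambda=|v'|/R$ where $|v'|>R$, $\lambda=1-m/\operatorname{mes}E$ on $E$, and $\lambda=1$ elsewhere. Then $\lambda\ge1/2$, and $\phi(\tau)=s+\int_s^\tau\lambda$ maps $[s,t]$ onto itself, with $|\phi(\tau)-\tau|\le m$. The curve $\tilde v=v\circ\phi^{-1}$ is $R$-bounded, and
$$\sup|\tilde v-v|\le Rm,\qquad I^f(\tilde v)=\int\lambda f(v,v'/\lambda).$$

On $E$ the integrand increases by at most $C'(1-\lambda)$, with $C'$ independent of $R$. The total increase there is at most $C'm$.

Where $|v'|>R$, put $p(\alpha)=f(v,\alpha v'/|v'|)$. Convexity gives
$$p(\lambda R)-\lambda p(R)\ge(\lambda-1)\frac{p(R)-Rp(1)}{R-1}.$$
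By (1), we can fix $R$ so large that the fraction is at least $C'+1$. Then $I^f(\tilde v)\le I^f(v)-m$, and therefore $m\le\gamma$. ∎

The next lemma is the central estimate. It controls the separation of two almost optimal curves by their distance at a single time.

**LEMMA 5.** *For each $R\ge1$ there are $c\in(0,1)$ and $M\ge2$ with the following property. Let $v,w$ be $R$-bounded $(f,\gamma)$-optimal curves on an interval $J$, with the same endpoints, and put $z=v-w$. If $\rho>0$, $[t-h,t+h]\subset J$ and*
$$\max\{|z(t)|,\sqrt\gamma\}\le\rho\le h\le c\rho/\kappa(\rho),$$
*then $|z|\le M\rho$ on $[t,t+h]$.*

*Proof.* The hypotheses give $\kappa(\rho)\le c$, so $\rho<1$ and $h\le c$. Put
$$m=\max_{[t,t+h]}|z|\le(1+2R)c,\qquad E=\int_t^{t+h}|z'|^2.$$
Let $\theta\in(0,1]$, to be fixed below, and require $c\le\theta/(2+4R)$. Then $2m/\theta\le1$. Until $\theta$ is fixed, constants do not depend on $\theta$ or $c$.

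Define $\varphi(\tau)=\theta(z(t+h)-z(\tau))$ on $[t,t+h]$, and $\varphi=0$ afterwards. Put
$$e=\varphi(t),\qquad z_0=z(t),\qquad \chi(\tau)=(1-|\tau-t|/h)_+.$$
Note that $|e|^2\le\theta^2hE$ and $|e|\le2Rh$. Consider the following four curves.

| | for $\tau\le t$ | for $\tau\ge t$ |
|---|---|---|
| 1 | $v+\chi e$ | $v+\varphi$ |
| 2 | $v-\chi(z_0+e)$ | $w-\varphi$ |
| 3 | $w$ | $v-\chi z_0$ |
| 4 | $v+\chi z_0$ | $v+\chi z_0$ |

They are continuous at $t$, have the common endpoints, and are $C$-bounded. So the sum of their actions is at least $3I^f(v)+I^f(w)-4\gamma$.

Expand each piece about $v$ or $w$, using B(i). The terms of order zero add up to $3I^f(v)+I^f(w)$. All linear terms containing $\chi$ cancel. Hence
$$0\le4\gamma+\int_t^{t+h}\bigl(df(v,v')-df(w,w')\bigr)(\varphi,\varphi')+C\Bigl(\theta^2E+\frac{\rho^2}h+h\kappa(\rho+m)^2\Bigr). \tag{9}$$

For bounded $\xi,\xi',k\in X\times X$, expand $f(\xi+k)$ about both $\xi$ and $\xi'$, and expand $f(\xi)$ about $\xi'$. Comparing the three expansions gives
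$$|(df(\xi)-df(\xi'))k|\le C\bigl(G(k)+G(\xi-\xi')\bigr). \tag{10}$$

Apply (10) with $\xi=(v,v')$, $\xi'=(w,w')$ and $k=(\theta^{-2}\varphi,0)$. Since $\kappa(2m/\theta)\le2\kappa(m)/\theta$, we get
$$\bigl(df(v,v')-df(w,w')\bigr)(\varphi,0)\le C\bigl(\kappa(m)^2+\theta^2|z'|^2\bigr).$$
Next apply (10) with $\xi=(v,w')$, $\xi'=(w,w')$ and $k=(0,\theta z')$. Together with B(ii) and $\varphi'=-\theta z'$, this gives
$$\bigl(df(v,v')-df(w,w')\bigr)(0,\varphi')\le-\theta B_R^{-1}|z'|^2+C\bigl(\kappa(m)^2+\theta^2|z'|^2\bigr).$$

Substitute both estimates in (9), and fix $\theta$ so small that the terms $C\theta^2E$ are absorbed. We obtain
$$E\le C\bigl(\gamma+\rho^2/h+h\kappa(\rho+m)^2\bigr).$$
By concavity, $h\kappa(\rho+m)\le c(\rho+m)$. Consequently
$$m\le\rho+\sqrt{hE}\le C\rho+Cc(\rho+m).$$
Choosing $c$ small enough proves the lemma. ∎

**LEMMA 6.** *For each $R\ge1$ there is $C_2\ge2$ with the following property. Let $\gamma,\epsilon\in(0,1]$. Let $v,w$ be $R$-bounded $(f,\gamma)$-optimal curves on $[s,t]$ which coincide at all times within $\epsilon$ of $s$ or $t$. If*
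$$\Theta(\gamma)\ge C_2(1+t-s+\Theta(\epsilon)),$$
*then $\sup|v-w|\le\epsilon$.*

*Proof.* We may assume $\kappa(\epsilon)\le c$, since replacing $\epsilon$ by $\min\{\epsilon,\kappa^{-1}(c)\}$ increases $\Theta(\epsilon)$ by at most a constant. By time reversal, it suffices to estimate $z=v-w$ on $[s,\bar t\,]$, where $\bar t=(s+t)/2$.

By (8), $\sqrt\gamma\le\epsilon$. Put $\rho_j=M^j\sqrt\gamma$, and let $p$ be the largest index with $\rho_p\le\epsilon$. Set $t_0=s+\epsilon$ and, for $j<p$,
$$h_j=\min\{t_j-s,\ c\rho_j/\kappa(\rho_j)\},\qquad t_{j+1}=t_j+h_j .$$
Then $\rho_j\le h_j\le1$. By Lemma 5 and induction, $|z|\le\rho_j$ on $[s,t_j]$ as long as $t_0,\dots,t_{j-1}\le\bar t$. So the proof is complete unless $t_p\le\bar t$.

Suppose that $t_p\le\bar t$. Every step with $h_j=t_j-s$ doubles $t_j-s$. The number $k$ of these steps is therefore at most $1+\log_2(1/\epsilon)$. For each other step,
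$$\int_{\rho_j}^{\rho_{j+1}}\frac{d\alpha}{\kappa(\alpha)}\le \frac{Mh_j}{c}.$$

The $k$ exceptional intervals $[\rho_j,\rho_{j+1}]$ and the interval $[\rho_p,\epsilon]$ have total $d\alpha/\alpha$-measure at most $(k+1)\log M$. As $\alpha/\kappa(\alpha)$ is nondecreasing, the integral of $1/\kappa$ over them is at most
$$\Theta(M^{-k-1})\le(\log_2M)\,\Theta(\epsilon/4).$$
Thus
$$\tfrac12\Theta(\gamma)\le\Theta(\rho_0)\le\Theta(\epsilon)+\frac Mc(t-s)+(\log_2M)(\Theta(\epsilon)+\log4).$$
This contradicts the hypothesis when $C_2$ is large. ∎

## 5. Proof of Theorem 3

**PROPOSITION 2.** *Let $\Theta(0)=\infty$. For each $K>0$ there are $N,C$ with the following property. Let $g\in\mathcal N(N,\eta)$, and let $v$ be $(g,\delta)$-optimal on an interval of length $L\ge2$, with $\sup|v|\le K$. If $\epsilon,\delta+\eta\in(0,1]$ and*
$$\Theta(\delta+\eta)\ge C(L+\Theta(\epsilon)),$$
*then $v$ is $\epsilon$-shadowed.*

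*Proof.* Let $[s,t]$ be the interval. Take $N,C_1$ from Lemma 2, take $R$ from Lemma 4 for the bound $K+1$, and take $C_2$ from Lemma 6. Put
$$\sigma=\frac{\epsilon}{4R},\qquad \gamma_0=C_1L(\delta+\eta).$$
By (8), $\delta+\eta\le e^{-CL}$. For large $C$ we thus have $\eta\le1/2$ and $\gamma_0\le1$, and $v$ is $(f,\gamma_0)$-optimal. Moreover, $\Theta(\gamma_0)\ge\Theta(\delta+\eta)-\log(C_1L)$. Increasing $C$, we obtain
$$\Theta(\gamma_0)\ge C_2\bigl(1+L+\Theta(\sigma/(2R))\bigr).$$
In particular, $R\gamma_0\le\sigma$. Lemma 4 gives an $R$-bounded $(f,\gamma_0)$-optimal curve $v_0$ with $\sup|v_0-v|\le\sigma$.

Put $\epsilon_k=2^{-k-1}\sigma$ and $J_k=[s+\sigma-2\epsilon_k,\ t-\sigma+2\epsilon_k]$. Then $J_0=[s,t]$, and $J_{k+1}$ is $J_k$ shortened by $\epsilon_k$ at both ends. Since $\Theta(0)=\infty$, we can continue $\gamma_0$ to a positive sequence $\gamma_k\downarrow0$ with
$$\Theta(\gamma_k)\ge C_2(1+L+\Theta(\epsilon_k)),\qquad k\ge0.$$

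Suppose that $v_k$ is $R$-bounded on $[s,t]$, is $(f,\gamma_k)$-optimal on $J_k$, and satisfies $\sup|v_k-v_0|\le\sum_{i<k}\epsilon_i$. Then $|v_k|\le K+1$. By Lemma 4 we can replace $v_k$ on $J_{k+1}$ by an $R$-bounded $(f,\gamma_{k+1})$-optimal curve with the same endpoints and no larger action. Call the resulting curve $v_{k+1}$.

Both $v_k$ and $v_{k+1}$ are $(f,\gamma_k)$-optimal on $J_k$, and they coincide outside $J_{k+1}$. Lemma 6 gives $\sup|v_{k+1}-v_k|\le\epsilon_k$. This completes the induction.

The curves $v_k$ converge uniformly to an $R$-bounded curve $w$ with $\sup|w-v|\le2\sigma$. We claim that $w$ is a minimizer on $J=[s+\sigma,t-\sigma]$.

We have $v_k'\to w'$ weakly in $L^2(J;X)$, and
$$f(v_k,v_k')\ge f(w,w')+\langle f_u(w,w'),v_k'-w'\rangle-C|v_k-w|.$$
Hence $I^f(w)\le\liminf I^f(v_k)$ on $J$. If $w$ were not a minimizer, Lemma 4 would give a Lipschitz curve $y$ on $J$ with the same endpoints and $I^f(y)<I^f(w)$. Add to $y$ affine functions tending to zero, so as to match the endpoints of $v_k$ on $J$. Since $v_k$ is $(f,\gamma_k)$-optimal on $J$, we get $\limsup I^f(v_k)\le I^f(y)$, a contradiction.

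Finally, $|v(\tau)-w(\tau')|\le2\sigma+R\sigma\le\epsilon$ whenever $|\tau-\tau'|\le\sigma$. ∎

*Proof of Theorem 3.* By (8), $\Theta(\epsilon r/2)\le\Theta(\epsilon)+\Theta(r)+\log2$. So (5), with a suitable $C$, allows us to apply Proposition 2 with $L=2l_0+2$ and accuracy $\epsilon r/2$. Lemma 3 gives (S). ∎

*Proof of Corollary 1.* We may assume $\epsilon\le1$. Take $K'$ from Lemma 1, and apply Theorem 2 or 3 with $K'$ and $\epsilon/2$. Enlarge $N$ to be at least $K'$, and take $\delta,\eta\le1$. Lemma 1 then supplies the bound on $\sup|v|$ required in (S). ∎

*Proof of Corollary 2.* Take $c=1/(4C)$, with $C$ from Proposition 2. Let $\tau$ be the minimum in the statement, and put $\epsilon=\gamma^c$. Then
$$2\tau+2+\Theta(\epsilon)\le4c\log(1/\gamma).$$
So $v$ is $\epsilon$-shadowed on $[t-\tau-1,t+\tau+1]$. The shadowing minimizer $w$ satisfies $d(w(t),D)\le\varrho(\tau)$, which proves the estimate. ∎

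## 6. An auxiliary result for Theorems 4 and 5

Let $Y$ be a Hilbert space and $X=R^2\times Y$. Identify $R^2$ with the complex plane. Write $x=(z,y)$ and $u=(p,q)$, with $z_1=\operatorname{Re}z$ and $p_1=\operatorname{Re}p$. Put $D=\{(z,0):|z|=1\}$.

In our examples $z$ rotates. Its rotation lets $|y|$ move in either direction at almost no cost, so a very small potential suffices to send exact minimizers to $D$.

Let
$$Z=\{0\}\cup\{2^j:j\in\mathbb Z,\ j\le3\}\cup[8,\infty).$$
Define $V=0$ on $Z$. On each gap $(b,2b)$ of $Z$, let
$$V'(\rho)=\pm\,\omega\bigl(d(\rho,\{b,3b/2,2b\})\bigr),$$
with the plus sign on the left half and the minus sign on the right half. Put $h=\sqrt V$.

Write $d=d(\rho,Z)$. Then $d\,\omega(d)/8\le\int_0^{d/2}\omega\le V(\rho)\le d\,\omega(d)$. Hence
$$\kappa(d)/3\le h(\rho)\le\kappa(d),\qquad |h'(\rho)|\le2\kappa(d)/d\quad(\rho\notin Z). \tag{11}$$

The function $V'$ has modulus of continuity $2\omega$. The function $h$ has modulus $2\kappa$. Indeed, on a segment of length $e$, use the upper bound for $h$ if the segment comes within $e$ of $Z$, and the bound for $h'$ otherwise. Since $h\le2$, and $\kappa\le\omega$ on $[0,1]$, the function $h$ also has modulus $2\omega$.

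Set
$$H(\rho)=\int_0^\rho h,\qquad Q(\rho)=(\rho-4)_+^2+\int_0^{(\rho-4)_+}\omega,\qquad W(z)=(|z|^2-1)^2.$$
For $\nu\in(0,1]$ and a self-adjoint operator $A$ on $Y$ with $0\le A\le1$, define
$$f(x,u)=|p-i\nu z|^2+W(z)+|q|^2+2p_1H(|y|)+z_1^2V(|y|)+Q(|y|)+\langle Ay,y\rangle. \tag{12}$$

Since $H$ is bounded, for a sufficiently large absolute constant $a$ we have
$$f(x,u)\ge(|x|^2+|u|^2)/4+1-a. \tag{13}$$
This gives (1) with $\psi(t)=t/4$. Condition B(ii) is clear.

To check B(i), let $F$ be $H$, $V$ or $Q$. Then $F'(0)=0$, and $F'$ has modulus $C\omega$ on bounded sets. The gradient $F'(|y|)y/|y|$ of $F(|y|)$ has such a modulus too. Indeed, for $|y|\ge|\tilde y|>0$ and $e=|y-\tilde y|$, its increment is at most
$$C\omega(e)+C\omega(|y|)e/|y|\le C'\omega(e),$$
by concavity and $e\le2|y|$. Hence B(i) holds.

Thus $f\in\mathcal B_\omega$, with structure independent of $\nu$, $A$ and $Y$. If $Y=R$, then also $f\in\mathcal A$, because $f=|u|^2+O(1+|u|)$ for bounded $x$.

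We use two choices of parameters.

*Case 1.* $Y=R$ and $A=\beta\in(0,1]$.

*Case 2.* $\Theta(0)<\infty$, $Y=\ell^2$ and $A=\operatorname{diag}(1/k)_{k\ge1}$. Here we set $\beta=0$.

In both cases put $\Delta=8(1+\Theta(\beta))$ and $\nu=1/(2\Delta)$. By (8) and (11), for every gap $(b,2b)$,
$$\int_b^{2b}\frac{d\rho}{h(\rho)+\beta}\le2\int_0^2\frac{ds}{\kappa(s)/3+\beta}\le\Delta,\qquad\beta\Delta\le8,\qquad\|A\|\le C\nu^2, \tag{14}$$
where $C$ depends only on $\omega$.

**PROPOSITION 3.** *In both cases, for all $\epsilon,K>0$ the integrand (12) has turnpike data $(l,C/\nu,r)$ for $(\epsilon,K)$, where $C$ and $r$ depend only on $\epsilon$, $K$ and $\omega$.*

*Proof.* For a curve $v=(z,y)$ put $\zeta(t)=e^{-i\nu t}z(t)$ and $\rho=|y|$. Its action on $[s,t]$ equals $[2z_1H(\rho)]_s^t+S(s,t)$, where
$$S(s,t)=\int_s^t\Bigl(|\zeta'|^2+W(z)+(\rho'-z_1h(\rho))^2+(|y'|^2-\rho'^2)+Q(\rho)+\langle Ay,y\rangle\Bigr). \tag{15}$$
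All six terms are nonnegative, and minimizers of $f$ minimize $S$.

Let $v$ be a minimizer on $[0,T]$ with $T\ge9/\nu$ and $|v(0)|,|v(T)|\le K$. Constants denoted by $C_K$ depend only on $K$ and $\omega$.

*Step 1. A first bound for the action.* If $t-s\ge3$ and $d(v(s),D),d(v(t),D)\le\vartheta\le K+1$, then
$$S(s,t)\le C_K\bigl(\kappa(\vartheta)^2+(t-s)^{-1}\bigr). \tag{16}$$
To see this, work in the coordinates $(\zeta,y)$. Join each endpoint to a nearest point of $D$ by a segment, in unit time. Since $h\le\kappa$, this costs at most $C_K\kappa(\vartheta)^2$. In between, turn $\zeta$ uniformly through an angle of at most $\pi$.

In particular, $S(0,T)\le C_K$.

*Step 2. We have $S(1/\nu,T-1/\nu)\le C_K\nu$.* By Step 1 there are $s\in[0,1/\nu]$ and $t\in[T-1/\nu,T]$ at which $W+Q\le C_K\nu$. We build a competitor on $[s,t]$.

Say that $\rho$ *drifts* if it solves $\rho'=z_1h(\rho)$ with values in $[0,4]$. Such solutions exist from any initial value in $[0,4]$, in both time directions, by Peano's theorem and $h(0)=h(4)=0$.

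Starting from $v(s)$, keep the direction of $y$ fixed and make three moves.

1. In time $1$, move $z$ radially to the unit circle. Let $\rho$ drift if $\rho(s)\le4$, and otherwise decrease it linearly to $4$.
2. In time $1/\nu$, move $z$ uniformly along a shortest arc to $i$, while $\rho$ drifts.
3. In time $1/\nu$, keep $z=i$, so that $z_1=0$, and move $y$ linearly to $0$.

The first move costs at most $C_K\nu$. Here we use $(|z|-1)^2\le W(z)$, together with $h(4+e)\le\kappa(e)$ and $Q(4+e)\ge e^2+\kappa(e)^2/2$ for $e\ge0$. During the other two moves, the integrand in (15) is at most $C\nu^2$, by (14).

The same construction backward in time leads from $(i,0)$ to $v(t)$. An interval of length at least $1/\nu$ remains. On it, stay in $D$ and turn $\zeta$ uniformly, at cost at most $\pi^2\nu$. This proves Step 2.

*Step 3. Regular intervals.* Call an interval of length $4\pi/\nu$ *regular* if $S\le c_0\nu$ on it. On such an interval, $\zeta$ oscillates by at most $\sqrt{4\pi c_0}$, and $W\le c_0$ at some time. Fix $c_0$ so small that $\zeta$ then stays within $1/4$ of a unit vector.

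On a regular interval, $|z|\le2$, and $z/|z|$ takes every value in the unit circle. Such an interval contains a subinterval of length $1/\nu$ on which $z_1\ge1/2$, and another on which $z_1\le-1/2$.

By Step 2 there is $l=C_K/\nu\ge9/\nu$ such that every subinterval of $[0,T]$ of length $l$ contains a regular interval.

*Step 4. Comparison.* Let $\bar\rho>0$ be absolutely continuous on $[s,t]$, with $\bar\rho\ge\rho$ at $s$ and $t$. Replace $y$ by $\bar\rho y/\rho$ where $\rho>\bar\rho$. This increases neither $Q(\rho)$ nor $|y'|^2-\rho'^2=\rho^2|(y/\rho)'|^2$. Minimality therefore gives
$$\int_{\{\rho>\bar\rho\}}\Bigl(1-\frac{\bar\rho^2}{\rho^2}\Bigr)\langle Ay,y\rangle\le\int_s^t(\bar\rho'-z_1h(\bar\rho))^2. \tag{17}$$

Note that $\langle Ay,y\rangle>0$ for $y\ne0$. Taking $\bar\rho$ constant, we see that if $0<\vartheta\in Z$ and $\rho(s),\rho(t)\le\vartheta$, then $\rho\le\vartheta$ on $[s,t]$.

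*Step 5. Visits near $D$.* Let $\vartheta=2^{-j}\le1$, with $j$ an integer. We show that if $\Lambda=C_{K,\vartheta}/\nu$ with a large enough constant, then every subinterval of length $\Lambda$ contains a time at which $d(v,D)\le\vartheta$.

Divide the subinterval into five equal parts. Since $S(0,T)\le C_K$, the first and fifth parts contain times $s$ and $t$ at which $\rho\le8$. There are $k=j+4$ gaps of $Z$ between $\vartheta/2$ and $8$. By Step 3, the second and fourth parts each contain $k$ nonoverlapping regular intervals.

Define $\bar\rho$ on $[s,t]$, starting from $8$. In each chosen regular interval of the second part, let it descend across one gap according to
$$\bar\rho'=z_1(h(\bar\rho)+\beta)$$
while $z_1\le-1/2$. We use the strictly monotone solution obtained by separation of variables. The crossing can be completed by (14), because the available integral of $|z_1|$ is at least $1/(2\nu)=\Delta$. In the fourth part, ascend in the same way while $z_1\ge1/2$. At all other times keep $\bar\rho$ constant, at a point of $Z$.

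Each crossing contributes at most $2\beta^2\Delta$ to the right side of (17). So that side is at most $32k\beta$. On the third part $\bar\rho=\vartheta/2$. The integral of $(\rho^2-\vartheta^2/4)_+$ over that part is thus at most $32k$ in Case 1, and zero in Case 2.

Also $\int_0^TW\le C_K$. For large $\Lambda$, the third part therefore contains a time at which $(\rho^2-\vartheta^2/4)_++W\le\vartheta^2/2$. At this time $d(v,D)\le\vartheta$.

*Step 6. Conclusion.* Increase $C_{K,\vartheta}$ so that $\Lambda\ge\max\{l,\vartheta^{-2}\}$, and let $T\ge4\Lambda$. Choose $s\in[0,\Lambda]$ and $t\in[T-\Lambda,T]$ at which $d(v,D)\le\vartheta$. Take $s=0$, or $t=T$, whenever possible.

By Step 4, $\rho\le\vartheta$ on $[s,t]$. The derivative of $(|z|-1)^2$ is at most $|\zeta'|^2+W$. So (16) gives
$$(|z|-1)^2\le\vartheta^2+C_K(\kappa(\vartheta)^2+\vartheta^2)\quad\text{on }[s,t].$$
Choose $\vartheta$, depending only on $\epsilon,K,\omega$, so small that these bounds imply $d(v,D)\le\epsilon$ on $[s,t]$.

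Every window $[\tau,\tau+l]\subset[s,t]$ contains a regular interval. On it, the nearest point $(z/|z|,0)$ runs through all of $D$. Hence (2) holds for every such window, and $(l,2\Lambda,\vartheta)$ are turnpike data. ∎

## 7. Proofs of Theorems 4 and 5

For a unit vector $b\in Y$ consider the curve
$$v_b(t)=(e^{i\nu t},2b).$$
We have $|v_b|=\sqrt5$ and $d(v_b,D)=2$. Since $h(2)=Q(2)=0$, the integrand in (15) equals $4\langle Ab,b\rangle$ along this curve. As $S\ge0$ for every curve, $v_b$ is $(f,4\langle Ab,b\rangle T)$-optimal on every interval of length $T$. For the same reason it is a minimizer for $f-\langle Ay,y\rangle$.

*Proof of Theorem 4.* Let $f_\beta$ be the integrand of Case 1. Since $1/\nu=16(1+\Theta(\beta))$, Proposition 3 gives (i).

For (ii), take the curve above with $b=1$, and put $g_\beta=f_\beta-\beta y^2$. This is (12) with $A=0$ and the same $\nu$, so it belongs to $\mathcal A$. By (13), $\beta y^2\le C_0\beta(1+|f_\beta|)$ with an absolute constant $C_0$. ∎

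*Proof of Theorem 5.* Take Case 2 and identify $R^2\times\ell^2$ with $\ell^2$. By Proposition 3, $f$ has (TP) with turnpike $D$.

Given $\delta,T>0$, let $b$ be the $k$th basis vector of $Y$, with $k\ge4T/\delta$. Then $v_b$ is $(f,\delta)$-optimal on $[0,T]$, is bounded by $3$, and stays at distance $2$ from $D$. So (STP) fails for $\epsilon=1$ and $K=3$. ∎
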